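\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\W}{\bar{W}}
\newcommand{\Pa}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nedge}{n_{\mathrm{edge}}(N)}
\newcommand{\dout}{d_{\mathrm{out}}(N)}
\newcommand{\dmax}{d_{\max}(N)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Treatment Effect Estimation with Observational Data\\ from Networks of Arbitrary Degree}
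\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spohn, Henckel and Maathuis proved that an adjustment estimator of a global treatment effect is asymptotically normal if the outcome model is linear and the dependency graph of the $N$ units has maximal degree $o(N^{1/4})$. We allow nonparametric confounding and effect modification, and find the limit law of a doubly robust adjustment estimator without any bound on the degrees. The studentized estimator is asymptotically normal whenever the graph of influences between units has $o(N^2)$ edges. This threshold is sharp. We give a necessary and sufficient condition for any regular estimator to attain the efficiency bound under Gaussian errors, and show that it can fail at every positive edge density. Inference remains possible on dense networks: replacing the critical value $1.96$ by $2.36$ gives valid $95\%$ intervals, and the tail bound behind this is sharp.
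\end{abstract}

\section{Introduction}

When the units of a study are linked in a network, treating one of them can change the outcomes of others. This is called interference. It affects the choice of target, since a policy for the whole population acts both directly and through the network. It also affects inference, since the data form a single dependent observation.

\citet{shm}, henceforth SHM, study this problem for observational data with confounding within units. They show that valid adjustment sets can be read off a small causal graph, the generic graph. Their main theorem (Theorem 4.2) states that the resulting least squares estimator of a global treatment effect is asymptotically normal. That theorem leaves three questions open. First, it requires the dependency graph of the units to have maximal degree $o(N^{1/4})$. This fails if a single unit influences everyone, and on a $d$-regular network without short cycles it forces $d=o(N^{1/8})$. What happens on other networks? Second, it requires the outcome to be linear in the covariates, with no effect modification, and the parents of the outcome to have a linear regression on the adjustment set. Can these restrictions be lifted? Third, is some restriction on the network necessary, whichever estimator is used?

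In this paper we answer these questions. We let all coefficients of the outcome model be unknown functions of the covariates. When the interference features take finitely many values, this leaves the mean outcome unrestricted. Under moment, overlap and non-collinearity conditions, and the usual product rate for the nuisance estimators, we show that a studentized doubly robust estimator has the same asymptotic distribution as
\[
\rho_NG_N+\sqrt{1-\rho_N^2}\,\xi .
\]
No degree condition is needed (Theorem \ref{thm:limit}). Here $G_N$ is the standardized number of treated units, $\rho_N$ is an explicit function of the treatment vector, and $\xi$ is an independent standard normal variable. The limit is normal if $\rho_N$ and $G_N$ are asymptotically independent. This holds whenever there are $o(N^2)$ edges, and at every density in the partially linear model, an extension suggested by SHM (Theorem \ref{thm:normal}). Under Gaussian errors, the same independence is necessary and sufficient for the existence of an efficient regular estimator (Theorem \ref{thm:eff}). It can fail with $\delta N^2$ edges for every $\delta>0$, and we determine exactly how large the one-sided error of a Wald bound can become (Theorem \ref{thm:sharp}).

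Apart from SHM, the closest results are the semiparametric limit theorems of \citet{ogburn}, who assume maximal network degree $o(N^{1/2})$, and \citet{emmenegger}, who assume maximal dependency degree $o(N^{1/4})$. Both allow a unit to be affected by the covariates of its neighbors, which neither SHM nor we do. \citet{liwager} and \citet{parkwager} cover dense networks for direct effects in randomized experiments, under graphon or graph convergence assumptions. \citet{cattaneo} obtain non-normal limits from dependent treatment assignments, whereas our treatments are independent. Linear regression under interference is studied by \citet{chin} and \citet{tong}.

Several of our tools are known. The estimator uses augmented inverse probability weighting \citep{robins} and cross-fitting \citep{chernozhukov}; see \citet{graham} for average regression coefficients with i.i.d.\ data and \citet{balkus} for ordinary cross-fitting with correlated units. The Gaussian calculation behind our tail bound is that of \citet{proschan} for clinical trials with a data-dependent sample size. What is new is that it governs interference, and that networks attain it. The efficiency proof combines locally quadratic likelihood expansions \citep{lecam} with the diffuse prior argument of \citet{blyth}.

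Section \ref{sec:prelim} describes the model and the target, and Section \ref{sec:ident} identifies the target. Section \ref{sec:est} contains the estimator and the main results. Section \ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Unit $i\in\{1,\dots,N\}$ has covariates $C_i$, a treatment $W_i\in\{0,1\}$ and a real outcome $Y_i$. We write $\W$ for the vector of all treatments and $\W_{-i}$ for that vector without $W_i$. A symbol without a unit index denotes a generic copy. The norm $\norm{\cdot}$ is the Euclidean or operator norm, and $\bar\Phi$ is the standard normal upper tail function.

\begin{example}
Farmers decide whether to spray against a pest. A farm's yield depends on its own decision and on whether most nearby farms spray. Soil quality affects the decision and the yield, so it is a confounder. It also changes how much a farm gains from spraying, by itself or by others, so it is an effect modifier. Farms that gain most may be the most likely to spray. We will see that this last property is what makes dense networks difficult.
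\end{example}

\subsection{Explicit Models with Effect Modification and Interference}

\begin{ass}\label{ass:model}
The data are generated by the recursive structural equations
\begin{align*}
C_i&\leftarrow g_C(C_i,\epsilon_{C_i}), & W_i&\leftarrow g_W(C_i,\epsilon_{W_i}),\\
X_i&\leftarrow h_i(\W_{-i},I^N), & Y_i&\leftarrow g_Y(\Pa_i,W_i,X_i,\epsilon_{Y_i}),
\end{align*}
where $\Pa_i$ is a subvector of $C_i$. All error terms are independent, with laws that do not depend on $i$. The network $I^N$ and the $\R^\ell$-valued feature maps $h_i$ are known and nonrandom. There are unknown functions $B_0,B_1$ with $\E\norm{B_w(\Pa)}<\infty$ such that
\begin{equation}\label{eq:model}
\E[g_Y(\mathbf p,w,x,\epsilon_Y)]=(1,x^T)B_w(\mathbf p)
\end{equation}
for all $\mathbf p$, $w$ and all possible feature values $x$.
\end{ass}

We write $\phi_i=(1,X_i^T)^T$. The model is \emph{partially linear} if $B_w(\mathbf p)=\beta_w^\circ+(g(\mathbf p),0,\dots,0)^T$ for constant vectors $\beta_w^\circ$ and some function $g$. The model of SHM is the special case with linear $g$ and additive error. If $X_i$ is the dummy coding of an exposure with $\ell+1$ levels, then \eqref{eq:model} is no restriction. The number $\ell$ is fixed. Unless stated otherwise, all functions and distributions may change with $N$.

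\subsection{Target Treatment Effects}

Let $\E^{\pi}$ denote expectation under the intervention that draws the treatments independently from $\mathrm{Bern}(\pi)$. For fixed $\pi\neq\eta$ in $[0,1]$, the target is the global treatment effect
\[
\tau_N=\tau_N(\pi,\eta)=\frac1N\sum_{i=1}^N\big(\E^\pi[Y_i]-\E^\eta[Y_i]\big).
\]

\section{Identification of the Target Treatment Effects}\label{sec:ident}

The generic graph $\mathcal G$ of SHM retains the edges within a unit. Its nodes are the components of $C$, together with $W$, $X$ and $Y$. We need no separate node for the product $WX$. Throughout, $Z\subseteq C$ is an observed valid adjustment set relative to $(\{X,W\},Y)$ in $\mathcal G$; see Appendix \ref{app:graph}.

Put $\bar\phi(\pi)=N^{-1}\sum_i\E^\pi[\phi_i]$. The weights
\[
\omega_0=(1-\pi)\bar\phi(\pi)-(1-\eta)\bar\phi(\eta),\qquad
\omega_1=\pi\bar\phi(\pi)-\eta\bar\phi(\eta)
\]
are known. Define
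\begin{gather*}
\beta_w(z)=\E[B_w(\Pa)\mid Z=z],\qquad m(z)=\omega_0^T\beta_0(z)+\omega_1^T\beta_1(z),\\
e_w(z)=\Prob(W=w\mid Z=z),\qquad p_w=\Prob(W=w),\qquad R_i=Y_i-\phi_i^T\beta_{W_i}(Z_i).
\end{gather*}
The value $m(z)$ is the global effect for units with covariate value $z$. The next result extends Proposition 3.5 of SHM.

\begin{prop}[Identification]\label{prop:ident}
Under Assumption \ref{ass:model}, $\Pa\indep W\mid Z$ and $\tau_N=\E[m(Z)]$. Given $\W$, the pairs $(Z_i,Y_i)$ are independent, and the law of $(Z_i,Y_i)$ depends only on $(W_i,X_i)$. The conditional law of $Z_i$ has density $e_{W_i}/p_{W_i}$ with respect to the law $P_Z$ of $Z$, and $\E[R_i\mid\W,Z_i]=0$.
\end{prop}

\section{Estimation of Target Treatment Effects}\label{sec:est}

\subsection{Influence Graph}

\begin{definition}[Influence graph]
The influence graph has an edge $j\to i$ if $h_i$ depends on $W_j$. We denote its number of edges by $\nedge$ and its maximal out-degree by $\dout$.
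\end{definition}

For features of direct neighbors, this is a subgraph of $I^N$. The dependency graph of SHM joins two units if they are adjacent or have a common parent in the influence graph. Its maximal degree $\dmax$ therefore satisfies
\[
\nedge/N\le\dout\le\dmax .
\]

\subsection{Estimating Treatment Effects via Adjustment}

Let $N_w$ be the number of units with $W_i=w$, and set
\[
\hat\Gamma_w=\frac1{N_w}\sum_{i:W_i=w}\phi_i\phi_i^T,\qquad
\gamma_i=\omega_{W_i}^T\hat\Gamma_{W_i}^{-1}\phi_i .
\]
The weights $\gamma_i$ move the observed features to those of the interventions, in the sense that
\begin{equation}\label{eq:balance}
\frac1{N_w}\sum_{i:W_i=w}\gamma_i\phi_i=\omega_w .
\end{equation}
Split the units into two folds by independent fair coins, ignoring the network. For fold $k$, construct estimators $\hat e_w^{k}$ and $\hat\beta_w^{k}$ from $\W$, the split, and the pairs $(Z_j,Y_j)$ of the other fold. For $i$ in fold $k$, put
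\[
\hat\psi_i=\sum_{w=0}^1\omega_w^T\hat\beta^k_w(Z_i)
+\frac{\gamma_i}{\hat e^k_{W_i}(Z_i)}\big(Y_i-\phi_i^T\hat\beta^k_{W_i}(Z_i)\big).
\]
The estimator, its variance estimator and the studentized error are
\[
\hat\tau_N=\frac1N\sum_i\hat\psi_i,\qquad
\hat\sigma_N^2=\frac1N\sum_i(\hat\psi_i-\hat\tau_N)^2,\qquad
T_N=\frac{\sqrt N(\hat\tau_N-\tau_N)}{\hat\sigma_N}.
\]

We state our conditions relative to $\Gamma_N=N^{-1}\sum_i\E[\phi_i\phi_i^T]$. This matrix need not converge, and its smallest eigenvalue may tend to zero.

\begin{ass}\label{ass:reg}
There are constants $K<\infty$ and $q\in(4,8]$ such that, for $w=0,1$ and large $N$,
\begin{enumerate}
\item[i)] $\Gamma_N$ is invertible and $N^{-1}\sum_i\E\norm{\Gamma_N^{-1/2}\phi_i}^q\le K$;
\item[ii)] $\hat\Gamma_w$ is invertible with probability tending to one, and $\norm{\Gamma_N^{1/2}\hat\Gamma_w^{-1}\Gamma_N^{1/2}}=O_P(1)$;
\item[iii)] $e_w\ge1/K$, $\E\norm{\Gamma_N^{1/2}\beta_w(Z)}^4\le K$, and
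\[
\E[R_i^2\mid\W,Z_i]\ge1/K,\qquad \E[R_i^4\mid\W,Z_i]\le K\norm{\Gamma_N^{-1/2}\phi_i}^4;
\]
\item[iv)] $\hat e_w^k\ge1/K$, $r_e+r_\beta=o_P(1)$ and $r_er_\beta=o_P(N^{-1/2})$, where
\[
r_e=\max_{k,w}\norm{\hat e_w^k-e_w}_{L^2(P_Z)},\qquad
r_\beta=\max_{k,w}\norm{\Gamma_N^{1/2}(\hat\beta_w^k-\beta_w)}_{L^2(P_Z)} .
\]
\end{enumerate}
\end{ass}

Condition ii) excludes collinearity of the features within a treatment group. It does not require $\hat\Gamma_w$ to concentrate. Condition iv) is the usual product rate. Since the pairs $(Z_i,W_i)$ are i.i.d., estimating $e_w$ is a standard problem. The next lemma shows that $\beta_w$ can also be estimated at the i.i.d.\ rate.

\begin{lemma}[Verifying the conditions]\label{lem:verify}
Suppose Assumption \ref{ass:model} and Conditions i) and iii) hold.
\begin{enumerate}
\item[(a)] If $\dout=o(N)$, then Condition ii) holds.
\item[(b)] Suppose Condition ii) holds. Let $s=(s_1,\dots,s_L)^T$ be orthonormal in $L^2(P_Z)$, with $\sup_z\norm{s(z)}^2\le KL$ and $L\log L=o(N)$. Suppose each coordinate of $\Gamma_N^{1/2}\beta_w$ is within $L^2(P_Z)$-distance $\varepsilon_L$ of the span of $s$. Let $\tilde\Gamma$ be the mean of $\phi_i\phi_i^T$ over the training units with $W_i=w$, and obtain $\hat\beta_w^k$ by least squares regression of $\tilde\Gamma^{-1}\phi_iY_i$ on $s(Z_i)$ over these units. Then $r_\beta=O_P(\sqrt{L/N}+\varepsilon_L)$.
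\end{enumerate}
\end{lemma}

To describe the limit, define the nonrandom quantities
\[
\Omega_N^2=\sum_w\omega_w^T\Gamma_N^{-1}\omega_w,\qquad
u_N=\Var(m(Z)),\qquad a_N=\frac{\mathrm{Cov}(m(Z),W)}{\sqrt{p_0p_1}},
\]
and the following functions of $\W$:
\[
G_N=\frac{\sum_i(W_i-p_1)}{\sqrt{Np_0p_1}},\qquad
\sigma_N^2=u_N+\frac1N\sum_i\gamma_i^2\,\E\Big[\frac{R_i^2}{e_{W_i}(Z_i)^2}\,\Big|\,\W\Big],\qquad
\rho_N=\frac{a_N}{\sigma_N}.
\]
We have $\Omega_N>0$ because $\pi\ne\eta$, and $|\rho_N|\le1$ because $a_N^2\le u_N$. The number $a_N$ measures selection into treatment according to the gain $m(Z)$. On the negligible event that some $\hat\Gamma_w$ is singular, these quantities may be given any admissible values.

\begin{thm}[Limit Law]\label{thm:limit}
Under Assumptions \ref{ass:model} and \ref{ass:reg}, $\hat\tau_N-\tau_N=O_P(\Omega_N/\sqrt N)$ and $\hat\sigma_N/\sigma_N\xrightarrow{P}1$. If $\xi\sim\mathcal N(0,1)$ is independent of $\W$, then
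\begin{equation}\label{eq:limit}
\sup_{t\in\R}\Big|\Prob(T_N\le t)-\Prob\Big(\rho_NG_N+\sqrt{1-\rho_N^2}\,\xi\le t\Big)\Big|\to0 .
\end{equation}
For every $c>0$ and either choice of sign,
\begin{equation}\label{eq:tail}
\limsup_{N\to\infty}\Prob(\pm T_N>c)\le\bar\Phi(c)+\tfrac14e^{-c^2/2}.
\end{equation}
\end{thm}

The right side of \eqref{eq:tail} equals $0.025$ at a point between $2.35$ and $2.36$. Hence
\[
\hat\tau_N\pm2.36\,\hat\sigma_N/\sqrt N
\]
has asymptotic coverage at least $95\%$, whatever the degrees. The next theorem says when $1.96$ suffices. We call $\rho_N$ and $G_N$ \emph{asymptotically independent} if every subsequential weak limit of $(\rho_N,G_N)$ has independent coordinates.

\begin{thm}[Asymptotic Normality]\label{thm:normal}
Under Assumptions \ref{ass:model} and \ref{ass:reg}, $T_N\xrightarrow{d}\mathcal N(0,1)$ if $\rho_N$ and $G_N$ are asymptotically independent. This independence holds under either of the following conditions:
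\begin{enumerate}
\item[i)] $\nedge=o(N^2)$;
\item[ii)] $a_N/\Omega_N\to0$, which is the case in every partially linear model, and whenever $W\indep Z$.
\end{enumerate}
\end{thm}

Under i), $\sigma_N$ may stay random in the limit, for instance because it depends on the treatments of hubs. However, it can be approximated from the features of a bounded number of randomly chosen units. These involve only $o(N)$ treatments, too few to affect $G_N$.

\begin{example}
Let $I^N$ be undirected, with all degrees between $d_N\geq1$ and $Kd_N$, where $d_N=o(N)$. Let $X_i$ be the fraction of treated neighbors. Then $\norm{\Gamma_N^{-1/2}\phi_i}^2=1+(X_i-p_1)^2/\nu_N$, where $\nu_N=N^{-1}\sum_i\Var(X_i)\asymp1/d_N$. Condition i) of Assumption \ref{ass:reg} follows from Hoeffding's inequality, and Condition ii) from Lemma \ref{lem:verify}. Since the $\omega_w$ are bounded and $\omega_0+\omega_1=(0,\pi-\eta)^T$, we have $\Omega_N^2\asymp d_N$. Given iii) and iv), we obtain asymptotic normality at the rate $\sqrt{d_N/N}$. If instead $X_i$ indicates that at least half of the neighbors are treated and $p_1=1/2$, the rate is $N^{-1/2}$.
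\end{example}

\begin{example}
Let units $2,\dots,N$ form a directed cycle, let unit $1$ point to all of them, and let $X_i$ count the treated parents of $i$. The dependency graph is complete. Conditions i) and ii) of Assumption \ref{ass:reg} hold, the latter by the law of large numbers given $W_1$. As $\nedge\le2N$, Theorem \ref{thm:normal} covers this network.
\end{example}

\subsection{Efficiency and Sharpness}

We now ask whether another estimator could avoid the independence condition. Consider the case $Z=\Pa=C$, with an unrestricted covariate distribution and
\begin{equation}\label{eq:gauss}
Y_i=\phi_i^T\beta_{W_i}(Z_i)+\varsigma\epsilon_{Y_i},\qquad\epsilon_{Y_i}\sim\mathcal N(0,1),
\end{equation}
for a fixed $\varsigma>0$. For $\theta=(\theta_*,\theta_0,\theta_1)\in\R\times\R^{\ell+1}\times\R^{\ell+1}$, let $\Prob_{N,\theta}$ be the model in which $e_w$ is unchanged, and $dP_Z$ and $\beta_w$ are replaced by
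\[
\Big(1+\theta_*\frac{m-\tau_N}{\Omega_N\sqrt N}\Big)dP_Z
\qquad\text{and}\qquad
\beta_w+\frac{\Gamma_N^{-1/2}\theta_w}{\sqrt N\,e_w}.
\]
Let $\tau_{N,\theta}$ be its global effect. We call an estimator $\tilde\tau_N$ \emph{regular with limit $\mathcal L$} if, for every $\theta$,
\[
\sqrt N(\tilde\tau_N-\tau_{N,\theta})/\sigma_N\xrightarrow{d}\mathcal L\quad\text{under }\Prob_{N,\theta}.
\]
Here $\sigma_N$ is the function of $\W$ defined at $\theta=0$. The estimator may use the true propensity score.

\begin{thm}[Efficiency]\label{thm:eff}
Suppose that \eqref{eq:gauss} and Assumptions \ref{ass:model} and \ref{ass:reg} hold. Suppose also that $|m-\tau_N|\le K\Omega_N$, $u_N\ge\Omega_N^2/K$ and $\Prob(\hat\Gamma_w\succeq\Gamma_N/K)\to1$ for $w=0,1$.
\begin{enumerate}
\item[(a)] Every regular estimator satisfies $\int x^2\,d\mathcal L(x)\ge1$.
\item[(b)] A regular estimator with $\int x^2\,d\mathcal L(x)=1$ exists if and only if $\rho_N$ and $G_N$ are asymptotically independent. In that case $\hat\tau_N$ is one, with $\mathcal L=\mathcal N(0,1)$.
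\end{enumerate}
\end{thm}

Thus $\sigma_N/\sqrt N$ is the optimal scale. When independence fails, no estimator has a locally uniform standard normal limit on that scale. The next theorem shows that this happens at every positive edge density.

\begin{thm}[Sharpness]\label{thm:sharp}
Let the target be $\tau_N(1,0)$ and let $c>0$.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a sequence of models satisfying the conditions of Theorem \ref{thm:eff}, with one bounded feature, $\dmax\le\delta N$ and $\nedge\le\delta N^2$, such that
\[
\lim_{N\to\infty}\Prob(|T_N|>c)>2\bar\Phi(c).
\]
In these models no regular estimator attains the bound of Theorem \ref{thm:eff}(a).
\item[(b)] For every $\varepsilon>0$ there is a sequence of models satisfying the conditions of Theorem \ref{thm:eff} such that
\[
\lim_{N\to\infty}\Prob(T_N>c)>\bar\Phi(c)+\tfrac14e^{-c^2/2}-\varepsilon .
\]
\end{enumerate}
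\end{thm}

For example, the worst-case asymptotic error of a nominal $2.5\%$ one-sided Wald bound is about $6.16\%$.

\subsection{Adjustment Sets and Least Squares}

In their Example 4.4, SHM anticipate that adjusting for the parents of the outcome gives the smallest variance, as it does for i.i.d.\ data \citep{rotnitzky,henckel}. For $\hat\tau_N$, the argument of \citet{rotnitzky} carries over through \eqref{eq:balance}.

\begin{prop}[Optimal adjustment set]\label{prop:opt}
Suppose Assumption \ref{ass:model} holds, and Conditions i)--iii) of Assumption \ref{ass:reg} hold for both $Z$ and $\Pa$. Then $\sigma_N^2(\Pa)\le(1+o_P(1))\,\sigma_N^2(Z)$.
\end{prop}

In the linear model of SHM, neither overlap nor nuisance estimators are needed. We record that their theorem can then be strengthened for their own estimator, by the classical argument of \citet{eicker} and \citet{white}. Let $M_i=(\phi_i^T,W_i\phi_i^T,Z_i^T)^T$ and $\hat\Sigma=N^{-1}\sum_iM_iM_i^T$. Let $\hat\alpha$ and $\hat R_i$ be the coefficients and residuals of the regression of $Y_i$ on $M_i$. With $c_N=((\omega_0+\omega_1)^T,\omega_1^T,0)^T$, put
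\[
\hat\tau_N^{\rm ols}=c_N^T\hat\alpha,\qquad
(\hat\sigma_N^{\rm ols})^2=c_N^T\hat\Sigma^{-1}\Big(\frac1N\sum_i\hat R_i^2M_iM_i^T\Big)\hat\Sigma^{-1}c_N .
\]

\begin{prop}[Least squares]\label{prop:ols}
Let Assumption \ref{ass:model} hold with $Y_i=\phi_i^T\beta^\circ_{W_i}+\kappa^T\Pa_i+\epsilon_{Y_i}$, where $\epsilon_Y$ is centered and has positive variance. Suppose only the network and the features change with $N$, $\E[\Pa\mid Z]$ is affine in $Z$, and $\sup_{N,i}\E[Y_i^4+\norm{M_i}^4]<\infty$.
\begin{enumerate}
\item[(a)] If $\norm{\hat\Sigma^{-1}}=O_P(1)$, then $\sqrt N(\hat\tau^{\rm ols}_N-\tau_N)/\hat\sigma_N^{\rm ols}\xrightarrow{d}\mathcal N(0,1)$.
\item[(b)] Suppose $c_N\to c_\infty$, $\E\hat\Sigma\to\Sigma$ with $\Sigma$ invertible, and $N^{-1}\sum_i\E[R_i^2M_iM_i^T]\to\Sigma'$. If $\dout=o(N)$, then $\sqrt N(\hat\tau^{\rm ols}_N-\tau_N)\xrightarrow{d}\mathcal N(0,c_\infty^T\Sigma^{-1}\Sigma'\Sigma^{-1}c_\infty)$.
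\end{enumerate}
\end{prop}

Part (b) is the conclusion of Theorem 4.2 of SHM, with $\dmax=o(N^{1/4})$ weakened to $\dout=o(N)$ and eighth moments weakened to fourth.

\section{Discussion}\label{sec:disc}

In this model, dependence between the features does not by itself prevent normal inference. Normality can fail only if units select into treatment according to their gains and the precision of the study also depends on how many units are treated. The second condition requires a positive edge density. Even then, widening the usual $95\%$ interval by about a fifth restores validity.

The results have three limitations. First, as in SHM, the features are known and fixed in number, and confounding acts within units. Second, the features must vary within each treatment group, which excludes, for example, the fraction of treated neighbors on the complete graph. Third, the lower bounds have a specific scope. Theorem \ref{thm:eff} concerns homoskedastic Gaussian errors. Theorem \ref{thm:sharp} uses features built to be unfavorable, and its part (b) concerns one tail, so a smaller critical value may suffice for a given network or for two-sided coverage alone.

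\appendix

\section{Graphical Preliminaries}\label{app:graph}

An interior node of a path is a \emph{collider} if both adjacent edges of the path point into it. A path is \emph{open} given $Z$ if no interior noncollider lies in $Z$ and every collider has a descendant in $Z$. A path from a set $A$ to $Y$ is \emph{proper} if only its first node lies in $A$, and \emph{causal} if all its edges point towards $Y$.

In $\mathcal G$, no covariate descends from $W$ or $X$. The criterion of \citet{perkovic} therefore says that $Z\subseteq C$ is a valid adjustment set exactly when no proper noncausal path from $\{X,W\}$ to $Y$ is open given $Z$. Each such path ends in an edge $V\to Y$ with $V\in\Pa$, so $\Pa$ is valid.

\section{Proofs for Section \ref{sec:ident}}

\begin{proof}[Proof of Proposition \ref{prop:ident}]
In $\mathcal G$, the node $Y$ has no children. It is the only child of $W$ and the only neighbor of $X$. Suppose a path from $W$ to some $V\in\Pa\setminus Z$ is open given $Z$. It avoids $Y$, which would be a collider without descendants in $Z$, and so it avoids $X$. Appending $V\to Y$ gives an open proper path whose first edge points into $W$. This contradicts validity. The law of $(C,W)$ is Markov with respect to the subgraph on these nodes, so $\Pa\indep W\mid Z$.

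The triples $(C_i,W_i,\epsilon_{Y_i})$ are i.i.d. Given $\W$, the pairs $(C_i,\epsilon_{Y_i})$ are therefore independent, the $i$th has the law of $(C,\epsilon_Y)$ given $W=W_i$, and all features are constant. This gives the statements about conditional laws. With \eqref{eq:model} it also gives
\[
\E[Y_i\mid\W,Z_i]=\phi_i^T\E[B_{W_i}(\Pa_i)\mid W_i,Z_i]=\phi_i^T\beta_{W_i}(Z_i).
\]
Under an intervention, $W_i$, $\phi_i$, $\Pa_i$ and $\epsilon_{Y_i}$ are independent. Hence
\[
\E^\pi[Y_i]=\E^\pi[\phi_i]^T\big\{(1-\pi)\E B_0(\Pa)+\pi\E B_1(\Pa)\big\}.
\]
Since $\E B_w(\Pa)=\E\beta_w(Z)$, averaging and subtracting gives $\tau_N=\E[m(Z)]$.
\end{proof}

\section{Preparatory Results for the Section \ref{sec:est} Proofs}

An array of nonnegative variables $y_{N,i}$ is \emph{uniformly integrable on average} (UIA) if
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_i\E[y_{N,i}\one\{y_{N,i}>L\}]=0.
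\]
A bounded average moment of some order above one suffices. We omit the index $N$. In the next two lemmas the vectors have fixed dimension. The first is a conditional form of Lindeberg's theorem.

\begin{lemma}\label{lem:clt}
Given a $\sigma$-field $\mathcal F_N$, let $\zeta_1,\dots,\zeta_N$ be independent and centered. Suppose $\norm{\zeta_i}^2$ is UIA, and put $\Sigma_N=N^{-1}\sum_i\E[\zeta_i\zeta_i^T\mid\mathcal F_N]$. Then $\Sigma_N=O_P(1)$ and $N^{-1}\sum_i\zeta_i\zeta_i^T=\Sigma_N+o_P(1)$. For every $\mathcal F_N$-measurable $b=O_P(1)$,
\[
\E\Big[\exp\Big(\ii N^{-1/2}\sum_ib^T\zeta_i\Big)\,\Big|\,\mathcal F_N\Big]=\exp(-b^T\Sigma_Nb/2)+o_P(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from Markov's inequality. For the second, truncate at $\norm{\zeta_i}^2\le L$. Each entry of the truncated average has conditional variance at most $L^2/N$, and the remainder is small in $L^1$ for large $L$.

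For the third, let $y_i$ be independent centered scalars with total variance $v$, and let $\varepsilon\in(0,1)$. Second-order expansion of each characteristic function gives
\[
\big|\E e^{\ii\sum_iy_i}-e^{-v/2}\big|\le(1+v)\Big(\varepsilon+\sum_i\E[y_i^2\one\{|y_i|>\varepsilon\}]\Big).
\]
Apply this conditionally to $y_i=N^{-1/2}b^T\zeta_i$. Then $v=O_P(1)$, and on each event $\{\norm b\le L\}$ the last sum tends to zero in $L^1$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}[Averages of local functions]\label{lem:local}
Let $U_j=(C_j,W_j,\epsilon_{Y_j})$, and let $D_i$ consist of $i$ and its parents in the influence graph. Let $F_i$ be a vector-valued function of $(U_j)_{j\in D_i}$ with $\norm{F_i}$ UIA, and put $A_N=N^{-1}\sum_iF_i$.
\begin{enumerate}
\item[(a)] If $\dout=o(N)$, then $A_N-\E A_N\xrightarrow{P}0$.
\item[(b)] If $\nedge=o(N^2)$, then $A_N$ and $G_N$ are asymptotically independent.
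\end{enumerate}
\end{lemma}

\begin{proof}
Truncation changes $A_N$ by an arbitrarily small amount in $L^1$, so we may assume $\norm{F_i}\le L$.

(a) We use the variance inequality of \citet{madiman}, whose proof is short. Write the Hoeffding decomposition as $F_i-\E F_i=\sum_{\emptyset\ne S\subseteq D_i}F_{i,S}$. Terms with different $S$ are orthogonal, and a nonempty $S$ is contained in at most $\dout+1$ of the sets $D_i$. By Cauchy--Schwarz,
\[
\E\norm{A_N-\E A_N}^2=\frac1{N^2}\sum_S\E\Big\lVert\sum_{i:S\subseteq D_i}F_{i,S}\Big\rVert^2\le\frac{(\dout+1)L^2}{N}\to0.
\]

(b) Draw indices $\mathcal J=(j_1,\dots,j_k)$ uniformly with replacement, independently of the data. Put $A'=k^{-1}\sum_{r=1}^kF_{j_r}$. Let $G'$ be $G_N$ with the summands indexed by $D_{j_1}\cup\dots\cup D_{j_k}$ deleted. Then
\[
\E\norm{A'-A_N}^2\le\frac{L^2}k,\qquad
\E(G'-G_N)^2\le\frac{k(N+\nedge)}{N^2}=:\varepsilon_N^2 .
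\]
Given $\mathcal J$, the variables $A'$ and $G'$ depend on disjoint sets of units and are independent. Since $G_N$ is independent of $\mathcal J$, the variable $\E[e^{\ii tG'}\mid\mathcal J]$ is within $|t|\varepsilon_N$ of $\E e^{\ii tG_N}$ in $L^1$. For fixed $t$ and $b$ it follows that
\[
\big|\E e^{\ii tG_N+\ii b^TA_N}-\E e^{\ii tG_N}\,\E e^{\ii b^TA_N}\big|\le2|t|\varepsilon_N+2\norm bL/\sqrt k .
\]
Let $N\to\infty$ and then $k\to\infty$.
\end{proof}

\begin{lemma}[The limit family]\label{lem:family}
Let $G\sim\mathcal N(0,1)$, let $\rho$ take values in $[-1,1]$, and let $\xi\sim\mathcal N(0,1)$ be independent of $(\rho,G)$. Let $\E_x$ denote expectation after tilting by $e^{xG-x^2/2}$. Let $\mathcal M_x$ be the law of $\rho(G-x)+\sqrt{1-\rho^2}\,\xi$ under $\E_x$.
\begin{enumerate}
\item[(a)] $\mathcal M_0$ has no atoms. If $\rho\ge0$ a.s.\ or $\rho\le0$ a.s., each of its tails beyond $\pm c$ has mass at most $\bar\Phi(c)+e^{-c^2/2}/4$. The upper tail attains this bound for $\rho=\min\{\max(G/c,0),1\}$.
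\item[(b)] If $\rho\indep G$, then $\mathcal M_x=\mathcal N(0,1)$ for all $x$. Conversely, if $\mathcal M_x$ does not depend on $x$, then $\rho\indep G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\{|\rho|<1\}$ the variable is conditionally normal, and on $\{|\rho|=1\}$ it equals $\pm G$. So there are no atoms. The tail calculation is that of \citet{proschan}. By sign changes of $G$ and $\xi$, it suffices to treat the upper tail with $\rho\ge0$. Given $\rho$ and $G=g$, the probability of exceeding $c$ is at most
\[
\bar\Phi(c)\ \text{ if }g\le0,\qquad \bar\Phi\big(\sqrt{c^2-g^2}\big)\ \text{ if }0<g\le c,\qquad 1\ \text{ if }g>c.
\]
In the middle case, an exceedance forces $\xi>0$ and, by Cauchy--Schwarz, $g^2+\xi^2>c^2$. The stated $\rho$ gives equality for all $g\neq c$. The middle case contributes
\[
\Prob(G>0,\ \xi>0,\ G^2+\xi^2>c^2)-\Prob(G>c,\ \xi>0)=\tfrac14e^{-c^2/2}-\tfrac12\bar\Phi(c).
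\]
The other two contribute $\frac12\bar\Phi(c)$ and $\bar\Phi(c)$.

(b) Under $\E_x$, $G-x$ is standard normal. If $\rho\indep G$, the tilt preserves independence, and the first claim follows by conditioning on $\rho$. For the converse, define the Hermite polynomials by $e^{ty-t^2/2}=\sum_kt^k\mathrm{He}_k(y)/k!$. The sum of the absolute values of the terms is at most $e^{|ty|+t^2/2}$, so
\[
\int e^{ty-t^2/2}\,d\mathcal M_x(y)=\E_x\big[e^{t\rho(G-x)-t^2\rho^2/2}\big]=\sum_{k\ge0}\frac{t^k}{k!}\,\E_x[\rho^k\mathrm{He}_k(G-x)].
\]
The expectation in the $k$th term is the $k$th derivative of
\[
f_k(x)=\E_x[\rho^k]=\frac1{\sqrt{2\pi}}\int\E[\rho^k\mid G=g]\,e^{-(g-x)^2/2}\,dg .
\]
If $\mathcal M_x$ does not depend on $x$, this derivative is constant and $f_k$ is a polynomial. As $|f_k|\le1$, it is constant. By completeness of the normal location family, $\E[\rho^k\mid G]$ is a.s.\ constant for every $k$. Since $\rho$ is bounded, $\rho\indep G$.
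\end{proof}

\section{Proofs for Section \ref{sec:est}}

Except in the proofs of Theorem \ref{thm:sharp} and Proposition \ref{prop:ols}, we use the following normalization. Replace $\phi_i$ by $\Gamma_N^{-1/2}\phi_i$, multiply $B_w$, $\beta_w$ and $\hat\beta_w^k$ by $\Gamma_N^{1/2}$, and replace $\omega_w$ by $\Gamma_N^{-1/2}\omega_w/\Omega_N$. This divides $m,\tau_N,\gamma_i,\hat\psi_i,a_N,\sigma_N$ by $\Omega_N$, and leaves $R_i,T_N,\rho_N$ unchanged. We may thus assume $\Gamma_N=I$ and $\norm{\omega_0}^2+\norm{\omega_1}^2=1$. We write $\hat p_w=N_w/N$, and $K'$ for constants that do not depend on $N$.

\begin{proof}[Proof of Lemma \ref{lem:verify}]
(a) Since $W_i\indep\phi_i$, the matrix $\hat p_w\hat\Gamma_w=N^{-1}\sum_i\one\{W_i=w\}\phi_i\phi_i^T$ has mean $p_wI$. As $p_w\ge1/K$, Lemma \ref{lem:local}(a) gives $\hat\Gamma_w=I+o_P(1)$.

(b) Sums run over the $n$ training units with $W_i=w$, where $n/N=p_w/2+o_P(1)$. Chebyshev's inequality for the coins, given $\W$, and Condition i) yield $\tilde\Gamma=\hat\Gamma_w+o_P(1)$. Hence $\norm{\tilde\Gamma^{-1}}=O_P(1)$.

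Now condition on $\W$ and the split. The $Z_i$ of these units are i.i.d.\ from a law $P_w$ whose density with respect to $P_Z$ lies in $[1/K,K]$. The matrix Chernoff bound \citep[Theorem 1.1]{tropp} states that a sum of independent positive semidefinite $L\times L$ matrices of norm at most $R$, whose mean is at least $\mu I$, has smallest eigenvalue below $\mu/2$ with probability at most $Le^{-\mu/(8R)}$. With $R=KL$ and $\mu=n/K$, it shows that $\hat Q=n^{-1}\sum s(Z_i)s(Z_i)^T$ satisfies $\norm{\hat Q^{-1}}=O_P(1)$.

Let $\beta^*=\Theta^Ts$ be the $L^2(P_w)$-projection of $\beta_w$. The fitted coefficient matrix satisfies
\[
\hat\Theta-\Theta=\hat Q^{-1}\,\frac1n\sum s(Z_i)\big(\tilde\Gamma^{-1}\phi_iY_i-\beta^*(Z_i)\big)^T .
\]
The summands are independent. Since $n^{-1}\sum\tilde\Gamma^{-1}\phi_i\phi_i^T=I$, their average has mean $\int s(\beta_w-\beta^*)^TdP_w=0$. By Condition iii), its expected squared Frobenius norm is at most
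\[
K'Ln^{-2}\sum\big(1+\norm{\tilde\Gamma^{-1}}^2\norm{\phi_i}^4\big)=O_P(L/N).
\]
Finally, $\norm{\beta^*-\beta_w}_{L^2(P_Z)}\le K'\varepsilon_L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Put $b_w=\hat\Gamma_w^{-1}\omega_w=O_P(1)$, so that $\gamma_i=b_{W_i}^T\phi_i$. Condition i) gives
\begin{equation}\label{eq:weights}
\frac1N\sum_i\gamma_i^2\norm{\phi_i}^2=O_P(1).
\end{equation}

\emph{Step 1: removing the nuisance estimators.} Let $\psi_i=m(Z_i)+\gamma_iR_i/e_{W_i}(Z_i)$. We claim that
\begin{equation}\label{eq:oracle}
\frac1N\sum_i(\hat\psi_i-\psi_i)^2=o_P(1),\qquad\frac1N\sum_i(\hat\psi_i-\psi_i)=o_P(N^{-1/2}).
\end{equation}
Fix a fold $F$, drop its superscript, and write $\dot\beta_w=\hat\beta_w-\beta_w$. Let $\mathcal H$ be generated by $\W$, the split and the data of the other fold. For $i\in F$, with all functions evaluated at $Z_i$,
\[
\hat\psi_i-\psi_i=\sum_w\omega_w^T\dot\beta_w-\frac{\gamma_i\phi_i^T\dot\beta_{W_i}}{\hat e_{W_i}}+\gamma_iR_i\Big(\frac1{\hat e_{W_i}}-\frac1{e_{W_i}}\Big).
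\]
By Proposition \ref{prop:ident}, these differences are independent given $\mathcal H$, and the last term has conditional mean zero. Using $e_w/p_w\le K$, $\E[R_i^2\mid\W,Z_i]\le K'\norm{\phi_i}^2$ and \eqref{eq:weights}, we get
\[
\frac1N\sum_{i\in F}\E[(\hat\psi_i-\psi_i)^2\mid\mathcal H]\le K'(r_e^2+r_\beta^2)\Big(1+\frac1N\sum_i\gamma_i^2\norm{\phi_i}^2\Big)=o_P(1).
\]
This proves the first claim. It also shows that $N^{-1}\sum_{i\in F}(\hat\psi_i-\psi_i)$ is within $o_P(N^{-1/2})$ of its conditional mean, which is
\begin{equation}\label{eq:bias}
\sum_w\int\dot\beta_w^T\Big\{\omega_w\sum_{w'}\frac{n_{w'}e_{w'}}{Np_{w'}}-\mu_w\frac{e_w}{p_w\hat e_w}\Big\}\,dP_Z .
\end{equation}
Here $n_w$ counts the $i\in F$ with $W_i=w$, and $\mu_w=N^{-1}\sum_{i\in F,\,W_i=w}\gamma_i\phi_i$. We have $n_w/N=p_w/2+O_P(N^{-1/2})$. Given $\W$, the vector $\mu_w$ has mean $\hat p_w\omega_w/2$ by \eqref{eq:balance} and variance $O_P(1/N)$ by \eqref{eq:weights}. So $\mu_w=p_w\omega_w/2+O_P(N^{-1/2})$. Since $e_0+e_1=1$, expression \eqref{eq:bias} equals
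\[
\frac12\sum_w\int\omega_w^T\dot\beta_w\,\frac{\hat e_w-e_w}{\hat e_w}\,dP_Z+O_P(r_\beta N^{-1/2})=O_P(r_\beta r_e)+o_P(N^{-1/2}).
\]
Condition iv) completes the proof of \eqref{eq:oracle}.

\emph{Step 2: the variance.} Let $\chi_i=(W_i-p_1)/\sqrt{p_0p_1}$. Because $W_i$ is binary, $\E[m(Z_i)\mid W_i]=\tau_N+a_N\chi_i$. Therefore
\begin{equation}\label{eq:decomp}
\psi_i-\tau_N=a_N\chi_i+b^T\zeta_i,\qquad
b=\begin{pmatrix}1\\b_0\\b_1\end{pmatrix},\quad
\zeta_i=\begin{pmatrix}m(Z_i)-\E[m(Z_i)\mid W_i]\\ \one\{W_i=0\}\phi_iR_i/e_0(Z_i)\\ \one\{W_i=1\}\phi_iR_i/e_1(Z_i)\end{pmatrix}.
\end{equation}
Given $\W$, the $\zeta_i$ are independent and centered. As $q/2\le4$, Condition iii) gives $\E\norm{\zeta_i}^{q/2}\le K'(1+\E\norm{\phi_i}^q)$. As $q/2>2$, Lemma \ref{lem:clt} applies with $\mathcal F_N=\sigma(\W)$. The matrix $\Sigma_N$ is block diagonal. Its first block is $N^{-1}\sum_i\Var(m(Z_i)\mid W_i)=u_N-a_N^2+o_P(1)$. The other blocks are
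\[
V_w=\frac1N\sum_{i:W_i=w}\phi_i\phi_i^T\,\E\Big[\frac{R_i^2}{e_w(Z_i)^2}\,\Big|\,\W\Big]\succeq\frac{\hat p_w}K\hat\Gamma_w .
\]
Consequently
\begin{equation}\label{eq:sigma}
\sigma_N^2=u_N+\sum_w\omega_w^T\hat\Gamma_w^{-1}V_w\hat\Gamma_w^{-1}\omega_w=a_N^2+b^T\Sigma_Nb+o_P(1).
\end{equation}
Thus $\sigma_N=O_P(1)$. Also $1/\sigma_N=O_P(1)$, because $\sigma_N^2\ge K^{-1}\min_w\hat p_w/\norm{\hat\Gamma_w}$.

We have $N^{-1}\sum_i\chi_i^2=1+o_P(1)$. The averages of $\chi_i$, $\zeta_i$ and $\chi_i\zeta_i$ are $O_P(N^{-1/2})$, as each has centered uncorrelated terms. So \eqref{eq:oracle} and \eqref{eq:decomp} give $\hat\tau_N-\tau_N=O_P(N^{-1/2})$, which is the stated rate after undoing the normalization. Lemma \ref{lem:clt} and \eqref{eq:sigma} give $N^{-1}\sum_i(\psi_i-\tau_N)^2=\sigma_N^2+o_P(1)$. With \eqref{eq:oracle}, this yields $\hat\sigma_N/\sigma_N\xrightarrow{P}1$.

\emph{Step 3: the limit.} By the first two steps, $T_N=T_N^\circ+o_P(1)$, where
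\[
T_N^\circ=\rho_NG_N+\sigma_N^{-1}N^{-1/2}\sum_ib^T\zeta_i.
\]
By Lemma \ref{lem:clt} and \eqref{eq:sigma},
\[
\E[e^{\ii tT_N^\circ}\mid\W]=\exp\{\ii t\rho_NG_N-t^2(1-\rho_N^2)/2\}+o_P(1).
\]
Every subsequence has a further subsequence along which the nonrandom $a_N$ has constant sign and $(\rho_N,G_N)$ converges weakly to some $(\rho,G)$. Here $G\sim\mathcal N(0,1)$, since $p_0,p_1\ge1/K$. By bounded convergence, both variables in \eqref{eq:limit} converge along it to the law $\mathcal M_0$ of Lemma \ref{lem:family}. This law has no atoms, so their distribution functions converge uniformly. This proves \eqref{eq:limit}, and Lemma \ref{lem:family}(a) gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
The first claim follows from Step 3 above and Lemma \ref{lem:family}(b).

Under i), let $A_N=(\hat p_w,\hat p_w\hat\Gamma_w,V_w)_{w=0,1}$. By Proposition \ref{prop:ident}, this is an average of functions $F_i$ of $(W_i,X_i)$, and $\norm{F_i}\le K'(1+\norm{\phi_i}^4)$ is UIA. Given any subsequence, pass to a further one along which $(\omega_0,\omega_1,u_N,a_N)$ converges and $(A_N,G_N)$ converges weakly to $(A,G)$. Lemma \ref{lem:local}(b) gives $A\indep G$. Almost surely, the limits of $\hat p_w$ and $\sigma_N$ are positive and those of $\hat\Gamma_w$ are invertible. By the first identity in \eqref{eq:sigma} and the continuous mapping theorem, $(\rho_N,G_N)$ converges to $(\rho,G)$ with $\rho$ a function of $A$. Hence $\rho\indep G$.

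Under ii), $\rho_N\xrightarrow{P}0$, which implies asymptotic independence. If $W\indep Z$, then $a_N=0$. In a partially linear model $m$ is constant, because in the original coordinates the first entry of $\omega_0+\omega_1$ is zero. So again $a_N=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
\emph{Step 1: expansions.} Let $k_w=\E[1/e_w(Z)]\in[1,K]$, and let $\iota$ be the first unit vector of $\R^{2\ell+3}$. With $\zeta_i$ from \eqref{eq:decomp}, put
\begin{gather*}
\Delta_N=a_NG_N\iota+\mathrm{diag}(1,\varsigma^{-2}I)\,N^{-1/2}\sum_i\zeta_i,\\
J_N=\mathrm{diag}\big(u_N,\ k_0\hat\Gamma_0/\varsigma^2,\ k_1\hat\Gamma_1/\varsigma^2\big),\qquad
v_N=(u_N,\ k_0\omega_0^T,\ k_1\omega_1^T)^T .
\end{gather*}
With $t_i=\phi_i^T\theta_{W_i}/(\sqrt Ne_{W_i}(Z_i))$, the log likelihood ratio of $\Prob_{N,\theta}$ to $\Prob_{N,0}$ is
\[
\sum_i\log\Big(1+\theta_*\frac{m(Z_i)-\tau_N}{\sqrt N}\Big)+\sum_i\frac{2t_iR_i-t_i^2}{2\varsigma^2}
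=\theta^T\Delta_N-\tfrac12\theta^TJ_N\theta+o_P(1)
\]
under $\Prob_{N,0}$. For the first sum we used Taylor's formula and the bound on $m-\tau_N$. For $\sum_it_i^2$ we used Chebyshev's inequality given $\W$, Condition i), and $\E[e_w(Z)^{-2}\mid W=w]=k_w/p_w$. Direct substitution and \eqref{eq:oracle} give
\begin{gather*}
\sqrt N(\tau_{N,\theta}-\tau_N)=v_N^T\theta+o(1),\qquad
\sqrt N(\hat\tau_N-\tau_N)=v_N^TJ_N^{-1}\Delta_N+o_P(1),\\
\sigma_N^2=u_N+\varsigma^2\sum_w\frac{\hat p_w}{p_w}\,k_w\,\omega_w^T\hat\Gamma_w^{-1}\omega_w=v_N^TJ_N^{-1}v_N+o_P(1).
\end{gather*}

\emph{Step 2: the limit experiment.} Let $\tilde\tau_N$ be a regular estimator or $\hat\tau_N$. Then $\sqrt N(\tilde\tau_N-\tau_N)$ is tight under $\Prob_{N,0}$. Given any subsequence, pass to a further one along which $(a_N,v_N)\to(a,v)$ and
\[
\big(\sqrt N(\tilde\tau_N-\tau_N),\Delta_N,J_N,G_N\big)\xrightarrow{d}(U,\Delta,J,G)\sim Q_0 .
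\]
The additional conditions give $\norm{J^{-1}}\le K'$ a.s. Put $\sigma^2=v^TJ^{-1}v$ and $\rho=a/\sigma$, so that $(\rho,G)$ is the limit of $(\rho_N,G_N)$. By Lemma \ref{lem:clt},
\[
\Delta\mid(J,G)\sim\mathcal N(aG\iota,\ J-a^2\iota\iota^T).
\]
Hence $\Lambda_\theta=\exp(\theta^T\Delta-\theta^TJ\theta/2)$ satisfies $\E[\Lambda_\theta\mid J,G]=\exp(a\theta_*G-a^2\theta_*^2/2)$, and so $\E\Lambda_\theta=1$. By Le Cam's first and third lemmas \citep[Lemma 6.4 and Theorem 6.6]{vdv}, $\Prob_{N,\theta}$ is contiguous to $\Prob_{N,0}$, and under it the same vector converges to the law $dQ_\theta=\Lambda_\theta\,dQ_0$.

Under $Q_\theta$, the law of $(J,G)$ is tilted by $\exp(a\theta_*G-a^2\theta_*^2/2)$. The conditional law of $\Delta$ is shifted by $(J-a^2\iota\iota^T)\theta$. Since $v^TJ^{-1}\iota=1$, the variable $v^TJ^{-1}\Delta-v^T\theta$ is conditionally $\mathcal N(a(G-a\theta_*),\sigma^2-a^2)$. Thus
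\begin{equation}\label{eq:M}
(v^TJ^{-1}\Delta-v^T\theta)/\sigma\sim\mathcal M_{a\theta_*}\quad\text{under }Q_\theta .
\end{equation}
For $\hat\tau_N$ we have $U=v^TJ^{-1}\Delta$. Under asymptotic independence, \eqref{eq:M} and Lemma \ref{lem:family}(b) show that $\hat\tau_N$ is regular with limit $\mathcal N(0,1)$. This is the sufficiency in (b).

\emph{Step 3: the lower bound.} Let $\tilde\tau_N$ be regular, so that $(U-v^T\theta)/\sigma\sim\mathcal L$ under every $Q_\theta$. Draw $\theta\sim\mathcal N(0,H^2I)$ and then $(U,\Delta,J,G)\sim Q_\theta$, and write $\E_H$ for the joint expectation. With $J_H=J+H^{-2}I$, the posterior is normal with mean $\hat\theta=J_H^{-1}\Delta$ and covariance $J_H^{-1}$. Therefore
\begin{equation}\label{eq:bayes}
\int x^2\,d\mathcal L(x)=\E_H\Big[\frac{v^TJ_H^{-1}v}{\sigma^2}\Big]+\E_H\Big[\frac{(U-v^T\hat\theta)^2}{\sigma^2}\Big].
\end{equation}
Since $J^{-1}-J_H^{-1}=H^{-2}J^{-1}J_H^{-1}\preceq K'H^{-2}J^{-1}$, the first term is at least $1-K'H^{-2}$. Here and below $K'$ does not depend on $H$. Letting $H\to\infty$ proves (a).

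\emph{Step 4: the case of equality.} Suppose the left side of \eqref{eq:bayes} equals one. Then its last term is at most $K'H^{-2}$. Moreover $J^{-1}\Delta-\hat\theta=H^{-2}J^{-1}\hat\theta$, so by Cauchy--Schwarz
\[
(v^TJ^{-1}\Delta-v^T\hat\theta)^2/\sigma^2\le H^{-4}\norm{J^{-1}}\,\norm{\hat\theta}^2 .
\]
Jensen's inequality gives $\E_H\norm{\hat\theta}^2\le(2\ell+3)H^2$. Together these bounds yield
\[
\E_H\big[(U-v^TJ^{-1}\Delta)^2/\sigma^2\big]\le K'H^{-2}.
\]
Given $\theta$, the variable $(U-v^TJ^{-1}\Delta)/\sigma$ is the difference of two variables with laws $\mathcal L$ and $\mathcal M_{a\theta_*}$. These laws depend on $\theta$ only through the scalar $\theta_*$. Writing $\mathcal W_2$ for the quadratic Wasserstein distance, we obtain
\[
\int\mathcal W_2(\mathcal L,\mathcal M_{ax})^2\,e^{-x^2/(2H^2)}\,dx\le\sqrt{2\pi}\,K'/H .
\]
Let $H\to\infty$. By monotone convergence, $\mathcal M_{ax}=\mathcal L$ for almost every $x$, and by weak continuity for every $x$. If $a\ne0$, Lemma \ref{lem:family}(b) gives $\rho\indep G$. If $a=0$, then $\rho=0$ and the same holds. The initial subsequence was arbitrary, so the necessity in (b) follows.
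\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{The models.} Fix $\delta,\lambda\in(0,1)$ and $\varsigma>0$. Fix a continuous $f:\R\to(0,1]$ that equals one outside a compact set. The network consists of a clique of $n=\lfloor\delta N\rfloor$ units and $N-n$ isolated units. Isolated units have $X_i=0$. In the clique,
\[
X_i=f\Big((n-1)^{-1/2}\sum_{j\to i}(2W_j-1)\Big).
\]
Let $Z_i$ be uniform on $\{-1,1\}$, let $e_1(z)=(1+\lambda z)/2$, and let $Y_i=W_i(Z_i+X_i)+\varsigma\epsilon_{Y_i}$ with standard normal errors. For large $N$, the feature in the clique equals one when all units or no units are treated. Thus $\omega_1=-\omega_0=(1,n/N)^T$ and $m(z)=z+n/N$. Also $p_w=1/2$, $u_N=1$, $a_N=\lambda$ and $k_w=2/(1-\lambda^2)$.

Let $S_N=n^{-1/2}\sum_j(2W_j-1)$, summed over the clique. By uniform continuity of $f$, $X_i-f(S_N)\to0$ uniformly in the clique. Hence
\[
\hat\Gamma_w=\begin{pmatrix}1&\delta f(S_N)\\ \delta f(S_N)&\delta f(S_N)^2\end{pmatrix}+o_P(1).
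\]
The displayed matrix has determinant at least $\delta(1-\delta)\min f^2>0$. Likewise, $\Gamma_N$ converges to an invertible matrix. Truncated cell frequencies for $e_w$ and Lemma \ref{lem:verify}(b) with $L=2$ give $r_e,r_\beta=O_P(N^{-1/2})$. All conditions of Theorem \ref{thm:eff} therefore hold for some $K$, as do the stated bounds on the graphs.

\emph{The limit.} Inverting $\hat\Gamma_w$ in the formula for $\sigma_N^2$ from the previous proof gives $\sigma_N^2=\sigma^2(S_N)+o_P(1)$, where
\[
\sigma^2(s)=1+\frac{4\varsigma^2}{1-\lambda^2}\Big\{1+\frac\delta{1-\delta}\Big(\frac1{f(s)}-1\Big)^2\Big\}.
\]
The pair $(S_N,G_N)$ converges to $(S,\sqrt\delta S+\sqrt{1-\delta}S')$, with $S,S'$ independent standard normal. Apply Theorem \ref{thm:limit} and combine the terms in $S'$ and $\xi$ conditionally on $S$. This gives
\begin{equation}\label{eq:ex}
T_N\xrightarrow{d}r(S)S+\sqrt{1-r(S)^2}\,\xi,\qquad r(s)=\lambda\sqrt\delta/\sigma(s).
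\end{equation}
Put $r_0=\lambda\sqrt\delta\,\{1+4\varsigma^2/(1-\lambda^2)\}^{-1/2}$. Solving for $f$ shows that every continuous $r:\R\to(0,r_0]$ that equals $r_0$ outside a compact set arises in this way. Every measurable function into $[0,r_0]$ is an a.e.\ limit of such functions. The tail probabilities of the right side of \eqref{eq:ex} are continuous under a.e.\ convergence of $r$, since these laws have no atoms.

(a) Let $\Psi(s)=\Prob(|r_0s+\sqrt{1-r_0^2}\,\xi|>c)$. Then $\E\Psi(S)=2\bar\Phi(c)$, and $\Psi(s)\to1$ as $|s|\to\infty$. For $r=r_0\one\{\Psi>2\bar\Phi(c)\}$, the two-sided tail probability in \eqref{eq:ex} is
\[
\E\max\{\Psi(S),2\bar\Phi(c)\}>2\bar\Phi(c).
\]
An admissible $r$ close to this one preserves the strict inequality. The limit of $T_N$ is then not standard normal. By Theorem \ref{thm:normal}, $\rho_N$ and $G_N$ are not asymptotically independent, and Theorem \ref{thm:eff}(b) gives the last claim.

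(b) Taking $\delta$ and $\lambda$ close to one, and then $\varsigma$ small, makes $r_0$ arbitrarily close to one. So there are admissible functions $r$ converging pointwise to $\min\{\max(s/c,0),1\}$. The claim follows from the equality case of Lemma \ref{lem:family}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
Hold $\W$ fixed, and take expectations over a generic copy of the covariates. Subscripts indicate the adjustment set. Let $s^2_{i,Z}(z)=\Var(Y_i\mid\W,Z_i=z)$. Replacing $Np_w$ by $N_w$ shows that $\sigma_N^2(Z)=(1+o_P(1))\bar\sigma^2(Z)$, where
\[
\bar\sigma^2(Z)=\Var(m_Z(Z))+\sum_w\frac1{N_w}\sum_{i:W_i=w}\gamma_i^2\,\E\Big[\frac{s_{i,Z}^2(Z)}{e_w(Z)}\Big].
\]
The same holds for $\Pa$. It therefore suffices to show $\bar\sigma^2(Z)\ge\bar\sigma^2(\Pa)$.

For $W_i=w$, the relation $\Pa\indep W\mid Z$ gives
\[
s^2_{i,Z}(Z)=\E[s^2_{i,\Pa}(\Pa)\mid Z]+\Var(\phi_i^TB_w(\Pa)\mid Z)
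\]
and $\E[e_w(Z)\mid\Pa]=\Prob(W=w\mid\Pa)$. For the first summand, Jensen's inequality yields
\[
\E[s^2_{i,\Pa}(\Pa)/e_w(Z)]\ge\E[s^2_{i,\Pa}(\Pa)/\Prob(W=w\mid\Pa)].
\]
For the second, \eqref{eq:balance} gives $m_\Pa(\Pa)=\sum_wN_w^{-1}\sum_{i:W_i=w}\gamma_i\phi_i^TB_w(\Pa)$. By Cauchy--Schwarz and $e_0+e_1=1$,
\[
\Var(m_\Pa(\Pa)\mid Z)\le\sum_w\frac1{N_we_w(Z)}\sum_{i:W_i=w}\gamma_i^2\,\Var(\phi_i^TB_w(\Pa)\mid Z).
\]
Take expectations and use $\Var(m_\Pa(\Pa))=\Var(m_Z(Z))+\E\Var(m_\Pa(\Pa)\mid Z)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ols}]
We have $Y_i=M_i^T\alpha+R_i$ for a fixed $\alpha$, with $R_i=\kappa^T(\Pa_i-\E[\Pa_i\mid Z_i])+\epsilon_{Y_i}$. The first entry of $c_N$ is zero, so the intercept of $\E[\Pa\mid Z]$ plays no role and $\tau_N=c_N^T\alpha$. Also $c_N\neq0$.

(a) Let $\mathcal F_N$ be generated by all $(W_i,Z_i)$, and put $\zeta_i=M_iR_i$. These vectors are conditionally independent and centered. Moreover,
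\[
\norm{\zeta_i}^2\le2\norm{\phi_i}^2R_i^2+\norm{Z_i}^2R_i^2.
\]
The first term has a bounded second moment, since $\phi_i\indep R_i$ and $\E R_i^4<\infty$. The second has a fixed integrable law. So $\norm{\zeta_i}^2$ is UIA and Lemma \ref{lem:clt} applies, with $\Sigma_N\succeq\Var(\epsilon_Y)\hat\Sigma$.

Put $s_N^2=c_N^T\hat\Sigma^{-1}\Sigma_N\hat\Sigma^{-1}c_N$ and $b=\hat\Sigma^{-1}c_N/s_N$. Then $b^T\Sigma_Nb=1$, so $b=O_P(1)$, and
\[
\sqrt N(\hat\tau_N^{\rm ols}-\tau_N)/s_N=N^{-1/2}\sum_ib^T\zeta_i\xrightarrow{d}\mathcal N(0,1).
\]
We also have $N^{-1}\sum_i(b^T\zeta_i)^2\xrightarrow{P}1$ and $\hat\alpha-\alpha=O_P(N^{-1/2})$. Finally,
\[
\frac1N\sum_i(b^TM_i)^2(\hat R_i-R_i)^2\le\norm b^2\norm{\hat\alpha-\alpha}^2\,\frac1N\sum_i\norm{M_i}^4=o_P(1),
\]
so $\hat\sigma_N^{\rm ols}/s_N\xrightarrow{P}1$.

(b) Lemma \ref{lem:local}(a), applied to $M_iM_i^T$ and $\zeta_i\zeta_i^T$, gives $\hat\Sigma\xrightarrow{P}\Sigma$ and $N^{-1}\sum_i\zeta_i\zeta_i^T\xrightarrow{P}\Sigma'$. Hence (a) applies and $s_N^2\xrightarrow{P}c_\infty^T\Sigma^{-1}\Sigma'\Sigma^{-1}c_\infty$. Slutsky's theorem completes the proof.
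\end{proof}

\end{document}
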